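# STRUCTURE IDENTIFICATION IN PANEL DATA WITH A CONFOUNDED AGGREGATE COVARIATE

Claude

*Autonomous unpublished manuscript*

In a panel with interactive effects, individual slopes on a covariate that varies only over time cannot in general be separated from the factor loadings. We show that homogeneity among the slopes removes this obstacle. Suppose that the covariate is not in the span of a constant and the $q$ latent factors, and that the loadings, given the slopes, put no mass on hyperplanes. With spherically symmetric errors and finite moments, a slope distribution with finitely many values is identified from $T\ge q+3$ periods and is estimable at the root-$n$ rate. With $T=q+2$, identification can fail even if the factors are observed. A version for exchangeable errors holds for almost all factor paths, given distinct covariate values and enough periods. When $T\to\infty$ and $T=o(n)$, under sub-Gaussian tails, bounded collinearity and an overlap condition on the lowest group, a polynomial-time procedure recovers a fixed number of groups at the sharp worst-case threshold for observed factors. It needs neither the number of factors nor a lower bound on their strength. With a fixed number of strong factors, the group values have $\sqrt{nT}$-consistent, asymptotically normal estimators.

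*Key words and phrases.* Aggregate covariate, confounding, homogeneity, interactive effects, panel data.

## 1. Introduction

Many covariates in panel studies are common to all individuals. Interest rates, national reforms and the passage of time are examples. Their effects differ between individuals, and they move together with unobserved aggregate variables. A natural model is

$$y_{it}=\alpha_i+x_t\beta_i+f_t^\top\lambda_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$

where $x_t$ is observed and $f_t\in\mathbb R^q$ is latent. We allow $f_t$ to be correlated with $x_t$, and $\lambda_i$ with $\beta_i$. Following Ke, Li and Zhang (2016), we consider the homogeneity condition

$$\beta_i=b_k\quad\text{when } i\in A_k,\qquad k=1,\dots,K,\tag{1.2}$$

where $K$, the values $b_1<\dots<b_K$ and the partition $\{A_k\}$ are unknown.

Ke, Li and Zhang (2016) estimate each slope separately, sort the estimates and cut the sorted list. Their covariates have an idiosyncratic component, which identifies each slope before any grouping is done. In (1.1) there is no such component, and the transformation

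$$\beta_i\mapsto\beta_i+c^\top\lambda_i,\qquad f_t\mapsto f_t-cx_t\tag{1.3}$$

leaves the data unchanged for every $c\in\mathbb R^q$. Separate estimation therefore fails, however large $n$ and $T$ are.

Their application is of this kind. It has $n=595$ and $T=7$, and the only coefficient found to be grouped is that of work experience. For a continuously employed person, experience is an individual constant plus $t$. This raises the question of whether such groups can be identified at all.

We show that they can. Homogeneity is an identifying restriction, because (1.3) turns a discrete slope distribution into one without atoms. In three respects, under the conditions of Section 6.1, the latent confounders then do no more harm than observed ones.

1. With spherically symmetric errors, $q+3$ periods identify any number of groups, while $q+2$ do not suffice even with observed factors. For identification, one atom in a moment-determinate slope distribution is enough.
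2. For fixed $T$, the group values and frequencies are estimable at the root-$n$ rate. For almost all factor paths, and distinct $x_t$, this extends to errors drawn independently over time from a different unknown law for each individual. With $T=7$ and $q=1$, it covers up to 20 groups.
3. For $T\to\infty$ with $T=o(n)$, under an overlap condition, the partition is recovered in polynomial time at the observed-factor threshold, including its constant. There may be as many as $T-3$ factors, of any strength.

Group structures with interactive effects have also been studied by Ando and Bai (2016) and Su and Ju (2018), for long panels and covariates that vary across both individuals and time. Bai (2009) and Moon and Weidner (2017) allow aggregate or low-rank covariates with a common slope. Zhu (2019) and Armstrong, Weidner and Zeleneev (2023) allow weak factors for a common slope, using covariate variation that is not of low rank. Arellano and Bonhomme (2012) and Botosaru and Powell (2026) identify moments of random coefficients in short panels with observed regressors.

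The closest results for (1.1) come from confounder adjustment in genomics. They resolve (1.3) by assuming that some known slopes are zero [Gagnon-Bartsch and Speed (2012)] or that a majority are zero [Wang et al. (2017)]. Related restrictions are the plurality rule of Guo et al. (2018) and the sparsity condition of Tang, Kong and Wang (2023). We need no zero slope, no known control and no dominant group. Our short panel results also hold when no individual slope can be estimated consistently.

Several of our tools have earlier sources. Searching for a linear filter with discrete output, by means of moments, was proposed for blind deconvolution by Gamboa and Gassiat (1996) and Gassiat and Gautherat (1998). Polynomials vanishing on atoms or hyperplanes are used by Lindsay (1989) and Vidal, Ma and Sastry (2005). Our first step for long panels is a quantile regression [Koenker and Bassett (1978)], and is a one-sided relative of the robust regression of Wang et al. (2017).

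Section 2 gives the procedures, Section 3 their properties and Section 4 their computation. Section 5 discusses limitations. Conditions and proofs are in Section 6.

## 2. Estimation procedure

We remove $\alpha_i$ by centring every series over time. All $T$-vectors then lie in the space $\mathcal H$ of contrasts, which has dimension $T-1$, and

$$y_i=x\beta_i+u_i,\qquad u_i=F\lambda_i+\varepsilon_i .$$

We condition on $x$ and $F$, and write $\pi_k=P(\beta_i=b_k)>0$. Let $x_\perp$ be the residual from projecting $x$ on the columns of $F$, and put $w_0=x_\perp/|x_\perp|^2$. If $F$ were observed, we would estimate $\beta_i$ by

$$w_0^\top y_i=\beta_i+w_0^\top\varepsilon_i .$$

Both procedures use homogeneity to find a substitute for $w_0$.

### 2.1. Short panels

*Step 1: Initial estimation.* Let $H$ be the projection onto the contrasts orthogonal to $x$. Form the sample covariance of $Hy_i$ on the range of $H$. Let $\hat q$ be the number of eigenvalues that exceed the smallest by more than $n^{-1/4}$. Collect the corresponding orthonormal eigenvectors in $\hat U$, and put $\hat G=(x,\hat U)$.

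For each $m\ge1$, draw a finite set $\Xi_m$ of contrasts, using randomisation independent of the data.

- For spherically symmetric errors, take $\binom{m+\hat q+1}{m}$ independent uniform unit contrasts.
- For exchangeable errors, take all coordinate permutations of one uniform unit contrast.

Fit a polynomial of degree at most $m$ in $\hat q+1$ variables, by least squares, to the pairs

$$\Big(\hat G^\top\xi,\ \ n^{-1}\sum_{i=1}^n(\xi^\top y_i)^m\Big),\qquad \xi\in\Xi_m .$$

Let $\hat\mu_m(c)$ be its homogeneous part of degree $m$, evaluated at $(1,-c^\top)^\top$, and put $\hat\mu_0=1$. These estimate the moments of the candidate slopes generated by (1.3). For a polynomial $p(z)=\sum_m p_mz^m$, write $\hat E_c\,p=\sum_m p_m\hat\mu_m(c)$.

*Step 2: Detection of homogeneity.* For $a\in\mathbb R^k$, define

$$\hat L_k(a,c)=\hat E_c\prod_{l=1}^k(z-a_l)^2 .$$

Minimise this over $-\log n\le a_1\le\dots\le a_k\le\log n$ and $|c|\le\log n$. Let $\hat K$ be the first $k$ for which the minimum is at most $n^{-1/4}$.

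*Step 3: Final estimation.* Let $(\hat b,\hat c)$ be the minimiser for $k=\hat K$, and put

$$\hat\pi_k=\hat E_{\hat c}\prod_{l\ne k}\frac{z-\hat b_l}{\hat b_k-\hat b_l}.$$

### 2.2. Long panels

Fix a small $\tau>0$, as specified in Condition 5, and put

$$\delta=\frac{\sqrt{\log n}}{T},\qquad \gamma=(T/n)^{1/4}+(\log n)^{-1/2}.$$

Divide the individuals into three folds of nearly equal size. Steps 1 and 3 are run for each of the three cyclic orderings of the folds.

*Step 1: Initial estimation.* Let $\rho_\tau(z)=\tau z+z_-$, where $z_-=\max(-z,0)$. On the first fold, solve

$$(\tilde w,\tilde a)\in\arg\min\Big\{\sum_i\rho_\tau(w^\top y_i-a):\ w\in\mathcal H,\ w^\top x=1,\ a\in\mathbb R\Big\}.\tag{2.1}$$

On the second fold, select the individuals with $\tilde w^\top y_i\le\tilde a+\sqrt\delta$. Let $S$ be the sample covariance of their $y_i$ on $\mathcal H$, and $\ell$ its smallest eigenvalue. Let $\hat P$ project onto the eigenvectors with eigenvalues at most $(1+\gamma)\ell$, and put

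$$\hat w=\hat Px/|\hat Px|^2.\tag{2.2}$$

On the third fold, set $\hat\beta_i=\hat w^\top y_i$.

*Step 2: Detection of homogeneity.* Sort all the $\hat\beta_i$ and compute

$$W_k=\min_{a_1\le\dots\le a_k}\ n^{-1}\sum_{i=1}^n\min_l(\hat\beta_i-a_l)^2 .$$

Let $\hat K$ be the first $k$ with $W_k\le\delta$. Assign each individual to the nearest of the minimising centres, which gives $\hat A_1,\dots,\hat A_{\hat K}$.

*Step 3: Final estimation.* Recompute (2.2), now selecting the members of $\hat A_1$ in the second fold, and update $\hat\beta_i$ on the third. Let $\hat b_k$ be the average of the updated estimates over $\hat A_k$.

## 3. Asymptotic results

The conditions are stated in Section 6.1. Condition 1 concerns sampling and rank, and Condition 2 says that the loadings are not concentrated on hyperplanes. Conditions 3(S) and 3(E) describe spherically symmetric and exchangeable errors.

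**THEOREM 1 (Identification).** *Fix $T$ and $x$. Let $\mathcal M$ be the class of models (1.1), with any $q\le T-3$, that satisfy Conditions 1, 2 and 3(S).*

*(i) Suppose that in one member of $\mathcal M$ the law of $\beta_i$ has an atom and is determined by its moments, as is the case under (1.2). Then every member with the same law of $y_i$ has the same $q$, the same column space of $F$ and the same law of $\beta_i$.*

*(ii) If instead $q\ge1$ and $(\beta_i,\lambda_i)$ has a density, this conclusion fails.*

*(iii) Let $T=q+2$. For every $F$ satisfying Condition 1(ii), there are two models with this $F$ that satisfy Conditions 1, 2 and 3(S) and give the same law of $y_i$. In one of them $\beta_i=0$, and in the other $\beta_i=\pm1$ with equal probabilities.*

In (i) the atom may have any positive mass. A small set of individuals with a shared slope thus identifies the slope distribution of the whole population.

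For exchangeable errors, call $T$ *sufficient for* $(q,m)$ if the list $T,T-1,\dots,1$ can be cut into $q+1$ consecutive runs, each with product greater than $m$. Cutting greedily shows that this holds when $T!>m^{q+1}T^q$.

**THEOREM 2 (Short panel case).** *Let $T$ be fixed, and assume (1.2) and Conditions 1 and 2. Assume also one of the following.*

*(S) Condition 3(S) holds and $T\ge q+3$.*

*(E) Condition 3(E) holds, the $x_t$ are distinct, $T$ is sufficient for $(q,2K)$, and $F$ lies outside a Lebesgue null set depending only on $(x,q,K)$.*

*For almost every draw of the contrasts, the procedure of Section 2.1 satisfies $P(\hat q=q,\hat K=K)\to1$, and $\sqrt n(\hat b-b,\hat\pi-\pi)$ converges to a centred normal law.*

For fixed $q$, case (E) needs only $T$ of order $\log K/\log\log K$. When $T=7$ and $q=1$, the runs $(7,6)$ and $(5,\dots,1)$ give $K\le20$.

We turn to long panels, where the model may change with $n$. Put

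$$\Delta=\min_k(b_{k+1}-b_k),\qquad v=\sigma^2/|x_\perp|^2,$$

with $\sigma$ as in Condition 4. For $N(0,\sigma^2)$ errors, $v$ is the error variance of the infeasible estimator $w_0^\top y_i$. Also let $m_k=E(\lambda_i\mid\beta_i=b_k)$, $\Sigma=\operatorname{cov}(u_i\mid\beta_i=b_1)$ on $\mathcal H$, and $h_k=\Sigma^{-1}Fm_k$.

**THEOREM 3 (Long panel case).** *Assume (1.2) with fixed $K$ and with $\min_k\pi_k$ bounded away from zero, together with Conditions 1, 4 and 5. Fix $\epsilon\in(0,8)$.*

*(i) If $\Delta^2\ge(8+\epsilon)v\log n$, the procedure of Section 2.2 satisfies*

$$P(\hat K=K,\ \hat A_k=A_k\text{ for all }k)\to1 .$$

*(ii) If $\Delta^2\le(8-\epsilon)v\log n$, there is a two-group model with the same $x,F,\sigma$ and $\Delta$, satisfying the conditions, in which every procedure recovers the partition with probability tending to zero. This remains true when $F$ is observed.*

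*(iii) In the setting of (i), suppose that $q$ is fixed and that $F\operatorname{cov}(\lambda_i)F^\top$ has $q$ eigenvalues of at least $T/C$. Then*

$$\hat b_k-b_k=\frac1n\sum_{i=1}^n\varphi_{ik}+o_P\{(nT)^{-1/2}\},$$

*where*

$$\varphi_{ik}=w_0^\top\varepsilon_i\Big\{\frac{1(i\in A_k)}{\pi_k}-\frac{1(i\in A_1)}{\pi_1}\,h_k^\top(u_i-Fm_1)\Big\}.$$

*The matrices $T\operatorname{cov}(\varphi_i)$ are bounded. If they converge to $V$, then $\sqrt{nT}(\hat b-b)\to N(0,V)$ in distribution.*

The second term of $\varphi_{ik}$ is the cost of not observing the factors. It affects the variance but not the rate.

Exact ties are an idealisation. The last result shows that (2.1) needs only an approximate tie at the lower end of the slope distribution.

**THEOREM 4 (Mis-specification case).** *Assume Conditions 1 and 4, but not (1.2). Suppose that Condition 5 holds with $\beta_i-r_i$ in place of $\beta_i$, where the individual-specific deviation $r_i$ may depend on the individual's other variables and $E|r_i|\le\varrho$. Then*

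$$n^{-1}\sum_{i=1}^n(\tilde w^\top y_i-\beta_i)^2=O_P(T^{-1}+\varrho^2).$$

## 4. Computational algorithm

In Section 2.1 the data enter only through sample moments. What remains is the minimisation of a polynomial in $\hat q+k$ variables. This problem is not convex, but its dimension does not grow with $n$.

In Section 2.2, (2.1) is a linear programme and (2.2) needs one eigendecomposition. The clusters that attain $W_k$ are intervals of the sorted list, so dynamic programming finds them exactly [Fisher (1958)]. The total cost is polynomial in $n$ and $T$, whatever the value of $q$.

## 5. Discussion

Some restrictions deserve emphasis. The covariate must not lie in the span of the factors, and precision deteriorates as it approaches that span. The factor fitted by Ke, Li and Zhang (2016) is nearly linear in time, so this matters for their application. We have not reanalysed their data, and we report no simulations.

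Additive time effects correspond to a constant loading, which Condition 2 excludes. If they are present, Theorem 1 applies to $y_i-Ey_i$ and identifies the law of $\beta_i-E\beta_i$. The common level of the slopes is then lost.

Theorem 2 uses moments of order $2K$, which may be imprecise for large $K$. We do not claim that its requirement on $T$ in case (E) is necessary. Overlap and $T=o(n)$ are used only in Theorems 3 and 4, and we leave their removal open.

## 6. Technical conditions and proofs of the theoretical results

### 6.1. Technical conditions

**CONDITION 1.** (i) The individuals are i.i.d., and $\beta_i,\lambda_i,\varepsilon_i$ have finite moments of all orders. The intercept $\alpha_i$ is unrestricted. (ii) The centred matrix $(x,F)$ has rank $q+1$.

**CONDITION 2.** Almost surely, the conditional law of $\lambda_i$ given $\beta_i$ gives zero mass to every affine hyperplane of $\mathbb R^q$.

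**CONDITION 3.** Conditionally on $(\beta_i,\lambda_i)$, either

(S) the law of $\xi^\top\varepsilon_i$ is the same for all unit contrasts $\xi$; or

(E) the coordinates of $\varepsilon_i$ are exchangeable.

**CONDITION 4.** We have $T\to\infty$, $T/n\to0$ and $q\le T-3$. For constants $C$ and $\sigma$:

(i) $|x|^2\le CT$ and $|x_\perp|^2\ge T/C$.

(ii) Given $(\beta_i,\lambda_i)$, the error has mean zero and covariance $s^2(\beta_i,\lambda_i)I$ on $\mathcal H$, with $s^2\ge1/C$. Moreover, $E\{\exp(w^\top\varepsilon_i)\mid\beta_i,\lambda_i\}\le\exp(\sigma^2|w|^2/2)$ for all $w\in\mathcal H$.

(iii) $\|a^\top\lambda_i\|_{\psi_2}\le C\{\operatorname{var}(a^\top\lambda_i)\}^{1/2}$ for all $a$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**CONDITION 5.** Almost surely, $\beta_i\ge b_1$ and $P(\beta_i=b_1\mid\lambda_i,\varepsilon_i)\ge\eta$, for a constant $\eta>0$. The constant $\tau$ lies in $(0,\eta/2]$.

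Under (1.2), Condition 2 holds whenever $\lambda_i$ has a density, even if group membership is a function of $\lambda_i$. Normal errors with individual variances satisfy Condition 3(S). Errors that are i.i.d. over time from an individual law satisfy Condition 3(E). The variance or law may depend on the slope and the loadings. Condition 4(iii) is invariant under rescaling, so it places no restriction on factor strength.

### 6.2. Proofs of the main theoretical results

We omit the index $i$ for a generic individual. Let $U$ be an orthonormal basis of the column space of $HF$. Write $F=xd^\top+UR$, where $R$ is invertible by Condition 1(ii). Put

$$\zeta=R\lambda,\qquad c_0=R^{-\top}d,\qquad \theta=\beta+c_0^\top\zeta .$$

Then

$$y=x\theta+U\zeta+\varepsilon,\qquad F=(U+xc_0^\top)R.\tag{6.1}$$

Under either form of Condition 3, the centred error has conditional mean zero and covariance proportional to the identity on $\mathcal H$. Hence

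$$\operatorname{cov}(Hy)=U\operatorname{cov}(\zeta)U^\top+s^2H\tag{6.2}$$

for a scalar $s^2$. Condition 2 makes $\operatorname{cov}(\zeta)$ positive definite. If $T\ge q+3$, the range of $H$ has dimension greater than $q$. Exactly $q$ eigenvalues of (6.2) on that range then exceed the smallest, and their eigenvectors span the columns of $U$.

**PROOF OF THEOREM 1.** (i) Consider a second model with the same law of $y$, and mark its quantities with a star. By (6.2), $q^*=q$ and we may take $U^*=U$. By Lemmas 1 and 2, $(\theta,\zeta)$ and $(\theta^*,\zeta^*)$ have the same moments. Therefore

$$\beta=\theta-c_0^\top\zeta\qquad\text{and}\qquad\beta^*+(c_0^*-c_0)^\top\zeta^*=\theta^*-c_0^\top\zeta^*$$

have the same moments, and so the same law. This law has an atom. If $c_0^*\ne c_0$, conditioning on $\beta^*$ and applying Condition 2 shows that the second variable has none. Thus $c_0^*=c_0$, and the assertion follows from (6.1).

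(ii) The transformation (1.3) preserves Conditions 1 and 3(S). It also preserves the existence of a joint density, and hence Condition 2. For $c\ne0$ it changes the column space of $F$, and for large $c$ it changes the variance of the slope.

(iii) Let $\mathcal F$ be the column space of $F$. Since $T=q+2$, its orthogonal complement in $\mathcal H$ is spanned by a unit vector $e$. Write $x=\varkappa e+Fg$. With $\nu=F(\lambda+g\beta)$, we have

$$y=\varkappa\beta e+\nu+\varepsilon .$$

On $\mathcal F\times\mathcal H$, define

$$J(z,\xi)=\cos\big(\varkappa\sqrt{|\xi|^2-|z|^2}\big).$$

The power series of the cosine shows that $J$ is real and smooth, with $J(0,0)=1$. Choose a smooth radial function $\chi$ that equals one near the origin and has compact support in $\{J>0\}$.

The function $\chi\log J$ is smooth, real, even, compactly supported and zero at the origin. It is therefore the Fourier transform $\hat\phi$ of a real Schwartz function $\phi$ with integral zero. Moreover, $\phi$ is invariant under orthogonal transformations of its second argument. Let $\phi_+$ and $\phi_-$ be its positive and negative parts.

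Let $\Psi_0$ be the characteristic function of a radial Schwartz density, with $\Psi_0$ supported in $\{\chi=1\}$. Such a density is obtained by normalising the squared Fourier transform of a narrow smooth radial bump. Put

$$\Psi_\pm=\Psi_0\exp\{\hat\phi_\pm-\hat\phi_\pm(0)\}.$$

These are the characteristic functions of that density convolved with two compound Poisson laws. Both laws have densities and all moments, and both are spherically symmetric in the second argument given the first. Since $\hat\phi_+(0)=\hat\phi_-(0)$, we have $\Psi_+=J\Psi_-$.

In the first model, take $\beta=0$ and draw $(\nu,\varepsilon)$ from $\Psi_+$. In the second, take $\beta=\pm1$ with equal probabilities and draw $(\nu,\varepsilon)$ independently from $\Psi_-$. Both satisfy the conditions. If $z$ is the projection of $\xi$ on $\mathcal F$, then $J(z,\xi)=\cos(\varkappa e^\top\xi)$. In both models the characteristic function of $y$ is therefore $\cos(\varkappa e^\top\xi)\Psi_-(z,\xi)$. Choosing $\alpha_i$ to make the time average zero equates the laws of the uncentred data as well. □

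**PROOF OF THEOREM 2.** In case (E) the last run contains $3,2,1$, so $T\ge q+3$ in both cases. Let $\hat{\mathbf m}$ collect the sample moments of $y$ up to order $2K$. It is root-$n$ asymptotically normal about its mean $\mathbf m$. By (6.2), $P(\hat q=q)\to1$.

The leading eigenprojection $\hat\Pi$ is a smooth function of $\hat{\mathbf m}$ near $\mathbf m$. Rotating $\hat U$ only rotates $c$, so we may take

$$\hat U=\hat\Pi U(U^\top\hat\Pi U)^{-1/2}.$$

By Lemma 2, the least squares designs for $m\le2K$ have full column rank at $\hat U=U$. Hence, for $k\le K$, $\hat L_k$ is a polynomial of degree at most $2k$ in $(a,c)$ whose coefficients are smooth in $\hat{\mathbf m}$ near $\mathbf m$. By Lemma 1, its value at $\mathbf m$ is

$$L_k(a,c)=E\prod_{l=1}^k\{\beta+(c_0-c)^\top\zeta-a_l\}^2 .$$

Uniformly on the search region,

$$|\hat L_k-L_k|=O_P\{n^{-1/2}(\log n)^{2K}\}.\tag{6.3}$$

We next show that $L_k$ is small only near the truth. Put

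$$\omega(t)=\sup_{|g|=1,\ z\in\mathbb R}P(|g^\top\zeta-z|\le t).$$

Then $\omega(t)\to0$ as $t\to0$. Otherwise, compactness of the sphere and tightness would give a convergent sequence of shrinking slabs with mass bounded below. Their limit would be a hyperplane of positive mass, contrary to Condition 2.

For $c\ne c_0$ and $t>0$, a union bound over the values of $\beta$ and over $l$ gives

$$L_k(a,c)\ge t^{2k}\big\{1-kK\,\omega(t/|c-c_0|)\big\}.$$

Thus $L_k\to0$ along a sequence forces $c\to c_0$. The distance from $\beta$ to $\{a_1,\dots,a_k\}$ must then tend to zero in probability. This is impossible for $k<K$, and for $k=K$ it forces $a\to b$. Since $L_K(b,c_0)=0$, (6.3) gives $P(\hat K=K)\to1$ and the consistency of $(\hat b,\hat c)$.

Let $p(z)=\prod_k(z-b_k)$. The Hessian of $L_K$ at $(b,c_0)$, evaluated in a direction $(a,g)$, is

$$2\sum_{k=1}^K\pi_k\,p'(b_k)^2\,E\{(a_k+g^\top\zeta)^2\mid\beta=b_k\}.$$

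By Condition 2 this is positive unless $(a,g)=0$. Apply the implicit function theorem to the first-order conditions. With probability tending to one, $(\hat b,\hat c)$ is a fixed smooth function of $\hat{\mathbf m}$. So is $\hat\pi$, whose value at $\mathbf m$ is $\pi$. The delta method completes the proof. □

For the remaining proofs, $c$ and $C$ denote positive constants that do not depend on $n$. We use two standard results.

**(F1)** [Vershynin (2018), Theorem 4.7.1.] For $N\ge T$ i.i.d. isotropic vectors of dimension at most $T$ with bounded sub-Gaussian norm, the sample second moment matrix is within $O_P(\sqrt{T/N})$ of the identity in operator norm. For mean zero vectors, the same bound follows for the sample covariance.

**(F2)** [Symmetrisation and contraction; Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12.] Let $Z$ range over the $L^2$ unit ball of a space of random variables of dimension at most $T$. Let $\psi(z,B)$ be 1-Lipschitz in $z$ and zero at $z=0$. The empirical mean $P_N$ of $N$ i.i.d. observations satisfies

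$$E\sup_Z|(P_N-E)\psi(Z,B)|\le C\sqrt{T/N}.$$

Conditions 4(ii) and 4(iii), followed by Hölder's inequality, show that every $Z=w^\top u+a$ satisfies

$$\|Z\|_{\psi_2}\le C\|Z\|_2,\qquad E|Z|\ge c\|Z\|_2,\qquad \|w^\top u\|_2\le C\|Z\|_2.\tag{6.4}$$

Under the assumptions of Theorem 3, write $\Sigma=\sigma_1^2I+M$, where $M=F\operatorname{cov}(\lambda\mid\beta=b_1)F^\top$ and $1/C\le\sigma_1^2\le\sigma^2$. Condition 5 gives $\operatorname{cov}(\lambda\mid\beta=b_1)\succeq\eta\operatorname{cov}(\lambda)$. Consequently

$$\|w^\top F\lambda\|_{\psi_2}^2\le Cw^\top Mw,\qquad \|w^\top u\|_{\psi_2}^2\le Cw^\top\Sigma w.\tag{6.5}$$

Note also that $Mw_0=0$ and $v=\sigma^2|w_0|^2\asymp1/T$.

**PROOF OF THEOREM 3.** (i) Condition on the first fold, and put

$$B=\beta-b_1,\qquad Z=\tilde w^\top u+b_1-\tilde a .$$

By Lemma 3 and (6.4), we may assume that $\|Z\|_{\psi_2}\le CT^{-1/2}$. The selection indicator is $D=1(B+Z\le\sqrt\delta)$. Let $D^0=1(B=0)$.

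For large $n$ we have $\Delta\ge2\sqrt\delta$. Then $D\ne D^0$ implies both $|Z|\ge\sqrt\delta$ and $B\le2|Z|$. In particular,

$$p_n:=P(D\ne D^0)\le2\exp(-c\sqrt{\log n}).$$

For $w\in\mathcal H$, put $Y=w^\top(y-xb_1)=w^\top u+(w^\top x)B$. Since $|w^\top x|\le C\sqrt T|w|$, (6.5) gives

$$\|Y\max(D,D^0)\|_{\psi_2}^2\le Cw^\top\Sigma w .$$

By the Cauchy–Schwarz inequality,

$$|E\{Y^j(D-D^0)\}|\le C\sqrt{p_n}\,(w^\top\Sigma w)^{j/2},\qquad j=0,1,2 .$$

Hence $\operatorname{var}(Y\mid D=1)=\{1+O(\sqrt{p_n})\}w^\top\Sigma w$, uniformly in $w$, and $P(D=1)\ge\eta/2$. The selected observations are i.i.d. and, after standardisation, have bounded sub-Gaussian norm. By (F1),

$$\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|=O_P\big(\sqrt{T/n}+1/\log n\big)=o_P(\gamma).$$

Lemma 4(i) now gives $\sigma^2|\hat w|^2\le\{1+o_P(1)\}v$ and $\hat w^\top M\hat w=o_P(v)$.

The third fold is independent of $\hat w$, and on it

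$$\hat\beta_i-\beta_i=\hat w^\top\varepsilon_i+\hat w^\top F\lambda_i .$$

Apply Condition 4(ii) to the first term and (6.5) to the second. A union bound and Markov's inequality, used for each ordering of the folds, give

$$\max_i|\hat\beta_i-\beta_i|\le\{1+o_P(1)\}\sqrt{2v\log n},\qquad \frac1n\sum_i(\hat\beta_i-\beta_i)^2=O_P(1/T).\tag{6.6}$$

The following statements therefore hold with probability tending to one. By (6.6), $W_K\le\delta$. Suppose that $k\le K$ centres give a loss of at most $\delta$. By the triangle inequality, the mean squared distance from the $\beta_i$ to these centres is at most $4\delta$. Each group contains at least $cn$ individuals, so each $b_l$ is within $C\sqrt\delta=o(\Delta)$ of a centre. This forces $k=K$. Finally, the maximum in (6.6) is at most $(1/2-c)\Delta$, so the nearest-centre rule classifies everyone correctly.

(ii) Take $\beta\in\{0,\Delta\}$ with equal probabilities, $\lambda\sim N(0,tI)$, and $\varepsilon\sim N(0,\sigma^2I)$ on $\mathcal H$, all independent. Choose $\alpha_i$ to make the time average zero. The squared Mahalanobis distance between the two groups is

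$$\Delta^2x^\top(\sigma^2I+tFF^\top)^{-1}x,$$

which tends to $\Delta^2/v$ as $t\to\infty$. Choose $t$ so that it is at most $(8-\epsilon/2)\log n$.

With all population parameters known, the Bayes error $e_n$ for one label is then at least $cn^{-1+\epsilon/16}/\sqrt{\log n}$. The labels are independent given the data, and a partition corresponds to at most two labellings. Every procedure therefore succeeds with probability at most $2(1-e_n)^n\to0$.

(iii) By (i), we may run Step 3 with the true partition. Then $S$ is the sample covariance of $u_i$ over the members of $A_1$ in the second fold, and Lemma 4(ii) applies. In particular,

$$|\hat w-w_0|=o_P(T^{-1/2}),\qquad \hat w^\top M\hat w=O_P\{1/(nT)\}.$$

Condition on the second fold and use (6.5). The average of $\hat w^\top y_i-b_k$ over the members of $A_k$ in the third fold equals the corresponding average of $w_0^\top\varepsilon_i$, plus $\hat w^\top Fm_k$, plus $o_P\{(nT)^{-1/2}\}$.

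By (6.5), $(w^\top Fm_k)^2\le Cw^\top\Sigma w$ for all $w$. Thus $\Sigma^{-1/2}Fm_k$ is bounded, and it lies in the range of $M$. Take its inner product with (6.8). Since $h_k^\top\Sigma w_0=0$, we obtain

$$\hat w^\top Fm_k=-h_k^\top Sw_0+o_P\{(nT)^{-1/2}\}.$$

Up to a term of order $O_P(n^{-1}T^{-1/2})$, $h_k^\top Sw_0$ is the average of the mean zero variables $h_k^\top(u_i-Fm_1)\,w_0^\top\varepsilon_i$ over the members of $A_1$ in the second fold.

Each fold plays each role once and contains $\{1+o_P(1)\}n\pi_k/3$ members of $A_k$. Combining the three orderings proves the expansion. The vectors $\sqrt T\varphi_i$ have mean zero and bounded fourth moments, so Lyapunov's theorem applies. □

**PROOF OF THEOREM 4.** We have $\tilde w^\top y_i-\beta_i=\tilde w^\top u_i$. By (F1), with probability tending to one,

$$n^{-1}\sum_i(w^\top u_i)^2\le2\|w^\top u\|_2^2\qquad\text{for all } w\in\mathcal H .$$

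The result follows from the last inequality of (6.4) and Lemma 3. □

### 6.3. Proofs of some technical lemmas

Put $G=(x,U)$. Call a finite set $\Xi$ of contrasts *determining for degree $m$* if no nonzero polynomial of degree at most $m$ vanishes on $\{G^\top\xi:\xi\in\Xi\}$.

**LEMMA 1.** *Let $\Xi$ be determining for degree $m$. Suppose that the law of $\xi^\top\varepsilon$ given $(\beta,\lambda)$ is the same for all $\xi\in\Xi$. Then exactly one polynomial $\mathcal R$ of degree at most $m$ satisfies $\mathcal R(G^\top\xi)=E(\xi^\top y)^m$ on $\Xi$. Its homogeneous part of degree $m$ is $(z_0,z)\mapsto E(z_0\theta+z^\top\zeta)^m$.*

**PROOF.** Fix $\xi_0\in\Xi$. By (6.1), the polynomial

$$\mathcal R(z_0,z)=E(z_0\theta+z^\top\zeta+\xi_0^\top\varepsilon)^m$$

has the required values and the stated leading part. It is unique because $\Xi$ is determining. □

The sets of Section 2.1 satisfy the assumption on $\xi^\top\varepsilon$, by the corresponding form of Condition 3.

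**LEMMA 2.** *(i) If $T\ge q+3$, then $\binom{m+q+1}{m}$ independent uniform unit contrasts are almost surely determining for degree $m$.*

*(ii) Suppose that the $x_t$ are distinct and that $T$ is sufficient for $(q,m)$. For almost every $F$ and almost every unit contrast $\xi$, the permutations of $\xi$ are determining for degree $m$.*

**PROOF.** (i) The matrix $G$ has rank $q+1<\dim\mathcal H$, so $G^\top\xi$ has a density. Each new point therefore almost surely lowers the dimension of the space of vanishing polynomials by one, until that dimension is zero.

(ii) The vector $G^\top\xi$ is an invertible linear function of $(F^\top\xi,x^\top\xi)$, so we work with the latter. Evaluate the monomials of degree at most $m$ at the $T!$ points. Each maximal minor of the resulting matrix is a polynomial in $(F,\xi)$ that is homogeneous in $\xi$. It suffices to find one pair $(F,\xi)$ giving full column rank. Only inner products with contrasts matter, so this $F$ need not be centred.

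Divide the periods into blocks $\mathcal B_1,\dots,\mathcal B_{q+1}$ whose sizes are the lengths of the runs. Let $N_j>m$ be the product of the $j$th run. For $j\le q$, give the column $F_j$ distinct nonzero entries on $\mathcal B_j$ and zeros elsewhere. For a permutation $\varpi$, write $\xi^\varpi=(\xi_{\varpi(t)})_t$.

The linear form $F_j^\top\xi^\varpi$ depends only on the restriction of $\varpi$ to $\mathcal B_j$, and different restrictions give different forms. Likewise, different permutations give different forms $x^\top\xi^\varpi$. In each case the difference of two forms has coefficients summing to zero, so it does not vanish identically on $\mathcal H$. Choose $\xi\in\mathcal H$ at which none of these differences vanishes.

Once $\varpi$ is fixed on $\mathcal B_1,\dots,\mathcal B_{j-1}$, the first $j-1$ coordinates of $(F^\top\xi^\varpi,x^\top\xi^\varpi)$ are fixed. There are $N_j$ choices on $\mathcal B_j$, and they give distinct values of the $j$th coordinate.

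Suppose that a polynomial of degree at most $m$ vanishes at all the points. Since $N_{q+1}>m$, it vanishes identically in the last coordinate at every attained value of the first $q$. Repeating this argument for $j=q,\dots,1$ shows that it is zero. □

**LEMMA 3.** *Under the assumptions of Theorem 4, put $\tilde Z=\tilde w^\top u+b_1-\tilde a$, where $u$ belongs to an independent individual. Let $P_N$ denote the average over the first fold. With probability tending to one,*

$$\|\tilde Z\|_2\le C\big(T^{-1/2}+P_N|r|\big),$$

*where the norm is taken with $(\tilde w,\tilde a)$ held fixed.*

**PROOF.** Put $B=\beta-r-b_1\ge0$. For $w\in\mathcal H$ and $a\in\mathbb R$, let $Z=w^\top u+b_1-a$. Then

$$\rho_\tau(B+Z)-\rho_\tau(B)=\tau Z+(B+Z)_-\ \ge\ \psi(Z,B):=\tau Z+Z_-1(B=0).$$

By Condition 5 and (6.4),

$$E\psi(Z,B)\ge\tau EZ_++(\eta-\tau)EZ_-\ge\tau E|Z|\ge c\|Z\|_2 .$$

The variables $Z$ form a linear space of dimension $T$. The function $\psi$ is positively homogeneous and 1-Lipschitz in $Z$. By (F2) and $T=o(n)$, with probability tending to one, $P_N\psi(Z,B)\ge c\|Z\|_2/2$ for all $Z$.

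For feasible $(w,a)$ we have $w^\top y-a=B+Z+r$. Compare the objective in (2.1) at $(\tilde w,\tilde a)$ with its value at $(w_0,b_1)$. Since $\rho_\tau$ is 1-Lipschitz,

$$c\|\tilde Z\|_2/2\le P_N|w_0^\top\varepsilon|+2P_N|r| .$$

By Chebyshev's inequality, the first term on the right is at most $2\sqrt v$ with probability tending to one. □

**LEMMA 4.** *Under the assumptions of Theorem 3, write $S=\Sigma^{1/2}(I+\mathcal E)\Sigma^{1/2}$ and $e=\|\mathcal E\|$, and define $\hat w$ by (2.2).*

*(i) If $e=o_P(\gamma)$, then $|\hat w|\le\{1+o_P(1)\}|w_0|$ and $\hat w^\top M\hat w=O_P(\gamma/T)$.*

*(ii) In the setting of Theorem 3(iii), let $S$ be computed from the members of $A_1$ in one fold. Let $Q$ be the projection onto the range of $M$. Then*

$$|\hat w-w_0|=o_P(T^{-1/2}),\qquad |Q\Sigma^{1/2}\hat w|=O_P\{(nT)^{-1/2}\},\tag{6.7}$$

$$Q\Sigma^{1/2}\hat w=-\sigma_1Q\mathcal Ew_0+o_P\{(nT)^{-1/2}\}.\tag{6.8}$$

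**PROOF.** The bounds below hold with probability tending to one.

(i) The smallest eigenvalue of $\Sigma$ is $\sigma_1^2$, with eigenvector $w_0$. Hence $|\ell/\sigma_1^2-1|\le e$. For $w$ in the range of $\hat P$,

$$w^\top\Sigma w\le\frac{(1+\gamma)(1+e)}{1-e}\,\sigma_1^2|w|^2,$$

so $w^\top Mw\le C\gamma|w|^2$. Also,

$$\gamma\ell\,|(I-\hat P)w_0|^2\le w_0^\top(S-\ell I)w_0\le2e\sigma_1^2|w_0|^2 .$$

Since $|x||w_0|\le C$, it follows that

$$1=x^\top w_0\le|\hat Px||w_0|+C\sqrt{e/\gamma}.$$

Both assertions follow from $|\hat w|=1/|\hat Px|$.

(ii) By (F1), $e=O_P(\sqrt{T/n})=o_P(\gamma)$. Put $P=I-Q$. The $q$ nonzero eigenvalues of $M$ are at least $cT$, and the ordered eigenvalues of $S$ are within factors $1\pm e$ of those of $\Sigma$. Thus $\hat P$ and $P$ have the same rank.

For every $w$,

$$Q\Sigma^{1/2}w=\Sigma^{-1}Q\Sigma^{1/2}Sw-Q\mathcal E\Sigma^{1/2}w.\tag{6.9}$$

Let $\kappa=\|Q\Sigma^{1/2}\hat P\|$. If $w$ is in the range of $\hat P$, then so is $Sw$, and both $|Sw|$ and $|\Sigma^{1/2}w|$ are at most $C|w|$. The first term on the right of (6.9) then has norm at most $C\kappa|w|/T$. Hence $\kappa\le C\kappa/T+Ce$, and $\kappa\le Ce$ because $T\to\infty$.

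As the ranks agree,

$$\|\hat P-P\|=\|Q\hat P\|\le Ce/\sqrt T .$$

Now $w_0=Px/|Px|^2$ and $|x|\le C|Px|$. Therefore $|\hat w-w_0|\le Ce/T$, which is the first part of (6.7).

Apply (6.9) to $\hat w$, using

$$\Sigma^{1/2}\hat w=\sigma_1w_0+\sigma_1P(\hat w-w_0)+Q\Sigma^{1/2}\hat w .$$

This gives

$$|Q\Sigma^{1/2}\hat w+\sigma_1Q\mathcal Ew_0|\le CeT^{-3/2}+Ce^2/T+e|Q\Sigma^{1/2}\hat w| .$$

The first two terms on the right are $o_P\{(nT)^{-1/2}\}$, since $T\to\infty$ and $T=o(n)$. For nonrandom unit vectors $a$ and $a'$, bounded fourth moments give $a^\top\mathcal Ea'=O_P(n^{-1/2})$. As $q$ is fixed, $|Q\mathcal Ew_0|=O_P\{(nT)^{-1/2}\}$. Since $e=o_P(1)$, the second part of (6.7) follows, and then so does (6.8). □
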